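# Interfaces or Spikes: Gradient-$L^0$-Constrained Problems with a Small Support Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound $K$ on the measure of the support of $\nabla u$ is imposed in optimization problems in order to obtain piecewise constant solutions. In function space, such problems are posed in $H^{1+\varepsilon}(\Omega)$ with $\Omega\subseteq\mathbb R^d$. For quadratic objectives we determine the behavior of their solutions as $K\to0$, for every $\varepsilon>0$ and $d\ge2$. If $(d-1)\varepsilon<1$, every limit of the rescaled solutions is a multiple of the indicator function of a generalized Cheeger set. If $(d-1)\varepsilon>1$, every limit is a single Dirac mass. At the threshold either outcome is possible, but a mixture is not. In all cases we find the exact leading term of the optimal value.

## 1. Introduction

Piecewise constant functions are sought in many optimization problems, for instance as controls or as reconstructed images. Dittrich, Herberg, Herzog and Müller (2025) promote this structure through the problem

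$$
\text{Minimize}\quad f(u)\quad\text{where } u\in U\qquad\text{s.t.}\quad \|\nabla u\|_0\le K, \tag{1.1}
$$

in which $\|\nabla u\|_0$ is the Lebesgue measure of $\{\nabla u\ne0\}$. To ensure solvability, they take $U=H_0^1(\Omega)\cap H^{1+\varepsilon}(\Omega)$ and include the squared $H^\varepsilon$-seminorm of $\nabla u$ in $f$. Their existence theory treats all $\varepsilon>0$ alike.

A function in $U$ cannot jump, so it can be piecewise constant only up to transition layers of total volume $K$. We therefore ask: *do the solutions of (1.1) approach a piecewise constant function as $K\to0$, and if so, which one?*

There are two obvious ways to spend the volume $K$. Under a fixed load, a thin layer along an interface achieves an objective value of order $-K^{1+2\varepsilon}$. A bump on a small ball achieves the order $-K^{1+2(1+\varepsilon)/d}$. These exponents agree when $(d-1)\varepsilon=1$. Many other configurations are feasible, with any number of layers and bumps on different length scales.

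### Contributions

We show that one interface or one spike is always optimal to leading order, and that every sequence of solutions has one of these two forms in the limit. More precisely, Theorem 5.1 gives the exact leading term of the optimal value and the following description of the rescaled solutions along subsequences.

1. If $(d-1)\varepsilon<1$, they converge in $L^1$ to a multiple of an indicator function $\chi_E$. The set $E$ maximizes $|\int_Eg|/\mathcal P(E)^{1+\varepsilon}$, where $g$ is the load and $\mathcal P$ is a weighted perimeter. Only one nonzero value survives, even when $g$ changes sign.
2. If $(d-1)\varepsilon>1$, they converge to a single Dirac mass.
3. If $(d-1)\varepsilon=1$, the larger of two constants decides, and no mixture occurs even in a tie.

Thus the choice of $\varepsilon$ determines whether a small bound $K$ serves its purpose. The borderline space is $H^2$ in the plane and $H^{3/2}$ in three dimensions.

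The closest result on small volumes is due to Bouchitté, Fragalà, Lucardesi and Seppecher (2012). They show that optimal thin torsion rods concentrate on the boundary of a Cheeger set; their problem has no higher-order term. Cheeger problems with other exponents appear in Figalli, Maggi and Pratelli (2009).

It is also known that a penalty of integer order $m$ on a nonconvex gradient energy produces the cost $|u^+-u^-|^{1/m}$ for jumps. See Alicandro, Braides and Gelli (1998), Bouchitté, Dubs and Seppecher (2000) and Bellettini, Chambolle and Goldman (2014) for $m=2$, and Solci (2024) and Braides and Fonseca (2026) for larger $m$. Fractional orders with double-well potentials are treated by Braides and Picerni (2026). Our analysis of interfaces leads to the jump cost that these works predict.

Such limits do not decide our question, because the load term is not continuous under convergence in measure. The new tools are Sobolev inequalities involving $\|\nabla u\|_0$ (Theorem 4.2) and a localization that almost preserves $\|\nabla u\|_0$ (Proposition 4.7). An ordinary cutoff function is of no use here, since it destroys every nonzero plateau on which it varies. With these tools we can follow the concentration-compactness scheme of Lions (1985). The threshold can be written as $1/(1+\varepsilon)=1-1/d$, an exponent familiar from branched transport (Xia, 2003).

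### Structure

Section 2 fixes the notation and proves three facts about Sobolev seminorms. Section 3 states the problem and the two limit problems. In Section 4 we analyze arbitrary sequences with small gradient support. Section 5 contains the main theorem and examples. Appendix A lists the main symbols.

## 2. Notation and Preliminaries

We write $|E|$ for Lebesgue measure, $\partial^*E$ for the reduced boundary in $\mathbb R^d$, and $\|w\|_0=|\{w\ne0\}|$. For functions of bounded variation we refer to Ambrosio, Fusco and Pallara (2000), cited as AFP. Constants $c,C>0$ do not depend on $K$.

Fix $d\ge2$ and $\varepsilon=k+\sigma>0$ with $k\in\mathbb N_0$ and $\sigma\in[0,1)$. For tensor fields on $D\subseteq\mathbb R^n$, with the Frobenius norm, put

$$
\langle h\rangle_D^2=\begin{cases}\displaystyle\int_D|h|^2\,dx,&\sigma=0,\\[2mm] \displaystyle\int_D\int_D\frac{|h(x)-h(y)|^2}{|x-y|^{n+2\sigma}}\,dy\,dx,&\sigma>0,\end{cases}\qquad [w]_D=\langle\nabla^kw\rangle_D .
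$$

Thus $[\,\cdot\,]_D$ is a rotation invariant $H^\varepsilon$-seminorm. We use the exponents

$$
m=1+\varepsilon,\quad q=\frac1m,\quad p=\frac{qd}{d-1},\quad a_1=\frac12+\varepsilon,\quad a_2=\frac12+\frac md,\quad a=\min\{a_1,a_2\},\quad \gamma=a+\frac12 .
$$

Note that $qa_1=1-q/2$ and $\gamma>1$. The conditions $(d-1)\varepsilon<1$, $a_1<a_2$ and $p>1$ are equivalent, and so are the corresponding equalities.

**Lemma 2.1 (Poincaré inequality).** *Let $B\subseteq\mathbb R^n$ be open and convex with $\operatorname{diam}B\le2r$ and $|B|\ge cr^n$. If $w\in H^\varepsilon(B)$ vanishes on at least half of $B$, then*
$$
\|\nabla^jw\|_{L^2(B)}\le Cr^{\varepsilon-j}[w]_B\qquad(0\le j\le k).
$$

*Proof.* All derivatives up to order $k$ vanish a.e. on $\{w=0\}$. The case $j=k$ is trivial for $\sigma=0$. For $\sigma>0$ it follows by restricting $y$ to $\{w=0\}$ in the double integral. The Poincaré inequality on convex sets then gives the cases $j=k-1,\dots,0$. ∎

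**Lemma 2.2 (Product rule with a variable length scale).** *Let $D\subseteq\mathbb R^d$ be open and convex, and let $r\colon\mathbb R^d\to(0,\infty)$ be $\frac12$-Lipschitz. Suppose that $\zeta\in C_c^\infty(\mathbb R^d)$ has support $F$ and satisfies $0\le\zeta\le1$ and $|\nabla^j\zeta|\le C_jr^{-j}$. If $l\in\mathbb N_0$ and $u$ is of class $H^{l+\sigma}$ in $D$ near $F$, then*
$$
\langle\nabla^l(\zeta u)\rangle_D\le\langle\nabla^lu\rangle_{D\cap F}+C\sum_{0\le j<l+\sigma}\|r^{j-l-\sigma}\nabla^ju\|_{L^2(D\cap F)} .
$$
*In the terms with $j<l$, the set $F$ may be replaced by $\operatorname{supp}\nabla\zeta$. The constant depends only on $d,l,\sigma$ and the $C_j$.*

*Proof.* Write $\nabla^l(\zeta u)=\zeta h+h_1$ with $h=\nabla^lu$. Then $h_1$ vanishes outside $\operatorname{supp}\nabla\zeta$, and
$$
|h_1|\le C\sum_{j<l}r^{j-l}|\nabla^ju|,\qquad|\nabla h_1|\le C\sum_{j\le l}r^{j-l-1}|\nabla^ju| .
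$$
This settles the case $\sigma=0$. Let $\sigma>0$. For $\zeta(x)\ge\zeta(y)$ we use
$$
(\zeta h)(x)-(\zeta h)(y)=\zeta(y)\big(h(x)-h(y)\big)+\big(\zeta(x)-\zeta(y)\big)h(x)
$$
and $|\zeta(x)-\zeta(y)|\le C\min\{1,|x-y|/r(x)\}$. This gives
$$
\langle\zeta h\rangle_D\le\langle h\rangle_{D\cap F}+C\|r^{-\sigma}h\|_{L^2(D\cap F)} .
$$

In $\langle h_1\rangle_D^2$, the pairs with $|x-y|\ge r(x)$ also satisfy $|x-y|\ge\frac23r(y)$. They contribute at most $C\int_Dr^{-2\sigma}|h_1|^2$. For the other pairs we integrate $\nabla h_1$ along the segment from $x$ to $y$, on which $r\ge r(x)/2$. They contribute at most $C\int_Dr^{2-2\sigma}|\nabla h_1|^2$. ∎

Put $c_\sigma=\int_{\mathbb R^{d-1}}(1+|y|^2)^{-d/2-\sigma}dy$ if $\sigma>0$, and $c_\sigma=1$ if $\sigma=0$.

**Lemma 2.3 (Slicing).** *Let $I$ be $\mathbb R$ or $\mathbb R_+=(0,\infty)$, and let $D=\mathbb R^{d-1}\times I$. Every $z\in H^\varepsilon(D)$ satisfies*
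$$
c_\sigma\int_{\mathbb R^{d-1}}[z(x',\cdot)]_I^2\,dx'\le[z]_D^2 .
$$

*Proof.* Only $\sigma>0$ needs a proof. Let $h=\partial_d^kz$. It suffices to show that $\langle h\rangle_D^2$ does not increase when $h(x',t)-h(y',s)$ is replaced by $h(x',t)-h(x',s)$. Integration in $y'$ then produces the factor $c_\sigma$.

The kernel $|x|^{-d-2\sigma}$ is a positive mixture of Gaussians $G_1(x')G_2(t)$, so we may consider one such kernel. Expand the squares in the old and the new integral. Only the mixed terms differ. By Plancherel's theorem, the old integral minus the new one is a positive multiple of
$$
\int_{\mathbb R^d}\big(\widehat G_1(0)-\widehat G_1(\xi')\big)\,\widehat G_2(\xi_d)\,|\widehat{\chi_Dh}(\xi)|^2\,d\xi\ \ge0 .\qquad∎
$$

## 3. The Constrained Problem and Two Limit Problems

We consider (1.1) with $0<K\le|\Omega|/2$ and

$$
f(u)=\frac12\,b(u,u)-\int_\Omega g\,u\,dx+\frac\alpha2\,[\nabla u]_\Omega^2 .
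$$

Its optimal value is denoted by $V(K)$.

**Assumption 3.1 (Standing assumptions).**

1. $\Omega\subseteq\mathbb R^d$ is a bounded open convex polytope and $U=H_0^1(\Omega)\cap H^{1+\varepsilon}(\Omega)$.
2. $b$ is a bounded, symmetric, positive semidefinite bilinear form on $H_0^1(\Omega)$.
3. $\alpha>0$, $g\in C(\overline\Omega)$ and $g\not\equiv0$.

Functions on $\Omega$ are extended by zero.

**Example 3.2.** The energy minimization problem of Dittrich et al. (2025, Section 5.1) has $b(u,u)=\|\nabla u\|_{L^2}^2$. Their optimal control problem (Section 5.2) has the above form up to an additive constant. There $g\in H_0^1(\Omega)$ solves $-\Delta g=y_d$, where $y_d$ is the target state.

To describe a transition layer, define for $I\in\{\mathbb R,\mathbb R_+\}$
$$
\tau_I=\sup\Big\{\Big|\int_Iz\,dt\Big| : z\in H^\varepsilon(I)\text{ has bounded support},\ \|z\|_0\le1,\ c_\sigma[z]_I^2\le1\Big\}.
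$$
Lemma 2.1, applied on consecutive intervals of length two, shows that $0<\tau_I<\infty$. By scaling, every $z\in H^\varepsilon(I)$ with bounded support satisfies

$$
\Big|\int_Iz\,dt\Big|\le\tau_I\,\|z\|_0^{a_1}\,c_\sigma^{1/2}[z]_I . \tag{3.1}
$$

**Definition 3.3 (Interface problem).** Let $\omega=\tau_{\mathbb R}^{-q}$ in $\Omega$ and $\omega=\tau_{\mathbb R_+}^{-q}$ on $\partial\Omega$. For sets $E\subseteq\Omega$ of finite perimeter put
$$
\mathcal P(E)=\int_{\partial^*E}\omega\,d\mathcal H^{d-1},\qquad M_{\rm set}=\sup_{|E|>0}\frac{|\int_Eg\,dx|}{\mathcal P(E)^m}.
$$

**Definition 3.4 (Spike problem).** For $x\in\overline\Omega$ let $T_x=\bigcup_{t>0}\big(x+t(\Omega-x)\big)$ be the tangent cone. Put
$$
S(x)=\sup_\psi\frac{|\int_{T_x}\psi\,dy|}{\|\nabla\psi\|_0^{a_2}\,[\nabla\psi]_{T_x}},\qquad M_{\rm pt}=\sup_{x\in\overline\Omega}|g(x)|\,S(x),
$$
where $\psi\ne0$ ranges over the functions in $H_0^1(T_x)\cap H^m(T_x)$ with bounded support.

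Finally, set
$$
M=\begin{cases}M_{\rm set},&(d-1)\varepsilon<1,\\ \max\{M_{\rm set},M_{\rm pt}\},&(d-1)\varepsilon=1,\\ M_{\rm pt},&(d-1)\varepsilon>1.\end{cases}
$$
Clearly $M>0$. Its finiteness will follow from Lemmas 4.6 and 4.8.

## 4. Sequences with Small Gradient Support

### 4.1. Sobolev Inequalities and Compactness

For $x\in\Omega$ and $0<r\le\operatorname{diam}\Omega$ let $B(x,r)=\Omega\cap B_r(x)$. Convexity gives $|B(x,r)|\ge cr^d$. For $u\in U$, a Borel set $O\subseteq\mathbb R^d$ and a unit vector $e$, define
$$
X_e(O)=\int_{e^\perp}\Big(\int_{\mathbb R}(\chi_O|\nabla u|)(x'+te)\,dt\Big)^q dx' .
$$
We write $O^K=\{x\in\Omega:\operatorname{dist}(x,O)<C_0K^{1/d}\}$ with a sufficiently large constant $C_0=C_0(\Omega)$.

**Lemma 4.1.** *Let $u\in U$, $A=\{\nabla u\ne0\}$ and $|A|\le K\le|\Omega|/2$. For $1\le j\le k+1$ and $h>0$ we have*

$$
\|\nabla^ju\|_{L^2(\Omega)}\le CK^{(m-j)/d}[\nabla u]_\Omega, \tag{4.1}
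$$
$$
\|\nabla u\|_{L^1(O)}\le C\,|A\cap O^K|^{1/2+\varepsilon/d}\,[\nabla u]_{O^K}, \tag{4.2}
$$
$$
X_e(O)\le C\big(|A\cap O^K|^{a_1}[\nabla u]_{O^K}\big)^q, \tag{4.3}
$$
$$
\int_{\mathbb R^d}|u(x+he)-u(x)|^q\,dx\le C\,(h+K^{1/d})\big(K^{a_1}[\nabla u]_\Omega\big)^q. \tag{4.4}
$$

*Proof.* By continuity in $r$, each density point of $A$ is the center of a set $B(x,r)$ of which $A$ fills exactly half. The Besicovitch theorem selects a family $B_i=B(x_i,r_i)$ with bounded overlap that covers almost all of $A$. We have $r_i^d\le C|A\cap B_i|\le CK$, so every $B_i$ that meets $O$ lies in $O^K$.

Apply Lemma 2.1 to $\nabla u$ on each $B_i$ and sum the squares. This gives (4.1) and, with the Cauchy–Schwarz inequality, (4.2). Jensen's inequality gives
$$
X_e(B_i)\le Cr_i^{(d-1)(1-q)}\|\nabla u\|_{L^1(B_i)}^q\le Cr_i^{(d-1)(1-q)+q(d/2+\varepsilon)}[\nabla u]_{B_i}^q\le C|A\cap B_i|^{1-q/2}[\nabla u]_{B_i}^q .
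$$
Since $t\mapsto t^q$ is subadditive, summation and Hölder's inequality yield (4.3). For the same reason, the left-hand side of (4.4) is at most $\sum_i(h+2r_i)X_e(B_i)$, which yields (4.4). ∎

**Theorem 4.2 (Sobolev inequalities).** *In the situation of Lemma 4.1, let $Q\subseteq\mathbb R^d$ be a cube and let $u_Q$ be a median of $u$ on $Q$. Then*
$$
\|u-u_Q\|_{L^p(Q)}\le C\,|A\cap Q^K|^{a_1}[\nabla u]_{Q^K}. \tag{4.5}
$$
*If $(d-1)\varepsilon\ge1$, then also*
$$
\|u-u_Q\|_{L^1(Q)}\le C\,|A\cap Q^K|^{a_2}[\nabla u]_{Q^K}. \tag{4.6}
$$

*Proof.* Let $Q$ have side length $\ell$ and edge directions $e_i$, and put $X=\sum_iX_{e_i}(Q)$. Joining points by paths parallel to the edges, we find
$$
\int_Q|u-u_Q|^q\,dx\le\frac2{|Q|}\int_Q\int_Q|u(x)-u(y)|^q\,dy\,dx\le2\ell X .
$$
On almost every segment across $Q$ in direction $e_i$, the function $|u-u_Q|^q$ is bounded by
$$
h_i=\frac1\ell\int|u-u_Q|^q\,dx_i+\Big(\int|\nabla u|\,dx_i\Big)^q .
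$$
The integral of $h_i$ over the other variables is at most $3X$. As in Gagliardo's proof of the Sobolev inequality, the Loomis–Whitney inequality gives
$$
\int_Q|u-u_Q|^p\le\int_Q\prod_ih_i^{1/(d-1)}\le(3X)^{d/(d-1)} .
$$
Now (4.5) follows from (4.3).

If $(d-1)\varepsilon\ge1$, put $\vartheta=1/((d-1)\varepsilon)\in(0,1]$. Hölder's inequality and the Sobolev–Poincaré inequality give
$$
\|u-u_Q\|_{L^1(Q)}\le\|u-u_Q\|_{L^p(Q)}^\vartheta\,\|u-u_Q\|_{L^{d/(d-1)}(Q)}^{1-\vartheta}\le C\|u-u_Q\|_{L^p(Q)}^\vartheta\,\|\nabla u\|_{L^1(Q)}^{1-\vartheta}.
$$
Insert (4.5) and (4.2), and note that $\vartheta a_1+(1-\vartheta)(\frac12+\frac\varepsilon d)=a_2$. ∎

**Definition 4.3.** A function $v\in U$ is *$K$-normalized* if $\|\nabla v\|_0\le K$ and $K^a[\nabla v]_\Omega\le1$. We let $N(K)$ be the supremum of $\int_\Omega gv\,dx$ over these functions.

On a large cube containing $\Omega$, the median is zero. Theorem 4.2 therefore shows that normalized functions are bounded in $L^1(\Omega)$, uniformly in $K$. In particular, $N$ is bounded.

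Consider a sequence $K\to0$ and $K$-normalized functions $v_K$. Let $A_K=\{\nabla v_K\ne0\}$. Write $[\nabla v_K]_\Omega^2=\int_\Omega e_K\,dx$, where $e_K$ is the integrand if $\sigma=0$ and the inner integral if $\sigma>0$. The measure
$$
\lambda_K=\frac1\gamma\Big(\frac aK\,\chi_{A_K}+\frac12K^{2a}e_K\Big)\,dx
$$
has mass at most one. The weighted arithmetic–geometric mean inequality gives

$$
|A_K\cap O|^a\,[\nabla v_K]_{\Omega\cap O}\le\lambda_K(O)^\gamma . \tag{4.7}
$$

Passing to a subsequence, we assume that $\lambda_K\overset*\rightharpoonup\lambda$. Then $\limsup\lambda_K(O^K)\le\lambda(\overline O)$. Let $x_1,x_2,\dots$ be the atoms of $\lambda$, with masses $\ell_1,\ell_2,\dots$, and let $\ell_0$ be the remaining mass. Thus $\sum_{j\ge0}\ell_j\le1$.

**Lemma 4.4 (Compactness).** *The following hold along a further subsequence.*

1. *The functions $\hat v_K=K^{a-a_1}v_K$ converge a.e. to some $\hat v\in L^p(\Omega)$, and $|\hat v_K|^q\to|\hat v|^q$ in $L^1$. Hence $v_K\to v$ a.e., where $v=\hat v$ if $(d-1)\varepsilon\le1$ and $v=0$ otherwise.*
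2. *We have $|v_K-v|\,dx\overset*\rightharpoonup\kappa$ for a finite measure $\kappa$ concentrated on the points $x_j$, and $v_K\,dx\overset*\rightharpoonup v\,dx+\sum_j\nu_j\delta_{x_j}$ with $\nu_j\in\mathbb R$. If $(d-1)\varepsilon<1$, then $\kappa=0$ and all $\nu_j$ vanish.*

*Proof.* By (4.5), the functions $\operatorname{sign}(\hat v_K)|\hat v_K|^q$ are bounded in $L^{d/(d-1)}$. By (4.4), their $L^1$-modulus of continuity is at most $C(h+K^{1/d})$. Since $K\to0$, the Kolmogorov–Riesz theorem gives the first statement.

The $L^1$-bound provides the weak-$*$ limits in the second statement. If $p>1$, then $v_K\to v$ in $L^1$ by Vitali's theorem. Otherwise fix an open cube $Q$ and a subsequence along which the medians of $v_K$ on $Q$ converge. Then (4.6), (4.7) and Fatou's lemma give $\kappa(Q)\le C\lambda(\overline Q)^\gamma$. By enlarging $Q$ slightly, we obtain the same bound for $\kappa(\overline Q)$.

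Let $F$ be a compact set containing no atom of $\lambda$. Cover it by the closed grid cubes that meet it. Then $\kappa(F)\le C\max_Q\lambda(\overline Q)^{\gamma-1}$, and this tends to zero with the grid size. ∎

We keep this subsequence for the rest of the section.

### 4.2. Interfaces

In this subsection $(d-1)\varepsilon\le1$, so that $a=a_1$ and $\gamma=m$. Put $E_t=\{v>t\}$ for $t>0$ and $E_t=\{v<t\}$ for $t<0$.

**Proposition 4.5.** *We have*
$$
\int_{\mathbb R}\mathcal P(E_t)^m\,dt\le\ell_0^m .
$$
*If the left-hand side equals one, then $v=\pm\mathcal P(E)^{-m}\chi_E$ for a set $E\subseteq\Omega$ of finite perimeter, and $\lambda$ is concentrated on $\partial^*E$.*

*Proof.* The first three steps combine slicing with the blow-up method of Fonseca and Müller (1992).

*Step 1: an estimate on cylinders.* Choose orthonormal coordinates $(x',t)$ and a closed cylinder $Z=B'\times[t_-,t_+]$, with $B'$ a ball in $\mathbb R^{d-1}$. Assume that near $Z$ the domain $\Omega$ coincides with $D=\mathbb R^{d-1}\times I$, where $I\in\{\mathbb R,\mathbb R_+\}$. Almost every $t_\pm$ is such that $\lambda(\{t=t_\pm\})=0$ and $v_K(\cdot,t_\pm)\to v(\cdot,t_\pm)$ a.e. For such $t_\pm$ we claim that

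$$
\int_{B'}|v(x',t_+)-v(x',t_-)|^q\,dx'\le\tau_I^q\,\lambda(Z). \tag{4.8}
$$

Take a smooth $0\le\zeta\le1$ that equals one on $Z$ and whose support $F$ lies within a small distance $\delta$ of $Z$. Put $z_K=\zeta\,\partial_tv_K$ on $D$. Lemma 2.2 with constant $r$ and (4.1) give
$$
K^a[z_K]_D\le K^a[\nabla v_K]_{\Omega\cap F}+o(1).
$$
By (3.1), Hölder's inequality, Lemma 2.3 and (4.7),
$$
\int_{\mathbb R^{d-1}}\Big|\int_Iz_K\,dt\Big|^qdx'\le\tau_I^q\,|A_K\cap F|^{1-q/2}\,[z_K]_D^q\le\tau_I^q\,\lambda_K(F)+o(1).
$$

Let $O$ be the union of the two slabs $\{|t-t_\pm|\le\delta\}$. For $x'\in B'$, the difference between $\int_Iz_K\,dt$ and $v_K(x',t_+)-v_K(x',t_-)$ is at most $\int\chi_O|\nabla v_K|\,dt$. By (4.3) and Fatou's lemma, the left-hand side of (4.8) is therefore at most $\tau_I^q\lambda(F)+C\lambda(O)$. Letting $\delta\to0$ proves the claim.

*Step 2: the limit varies only by jumps.* Let $\phi=\max\{-n,\min\{v,n\}\}$ with $n\in\mathbb N$. By (4.4) and Fatou's lemma, $\int|\phi(\cdot+he)-\phi|^q\le Ch$.

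As in Gobbino (1998), sample $\phi$ on a randomly shifted grid of size $h$. This gives a function $\phi_h$ that is constant on the grid cubes. The expectation of $\int_{J_{\phi_h}}|\phi_h^+-\phi_h^-|^q\,d\mathcal H^{d-1}$ equals $h^{-1}\sum_i\int|\phi(\cdot+he_i)-\phi|^q$, which is bounded. The expectation of $\|\phi_h-\phi\|_{L^1}$ is $O(h)$. We choose shifts that satisfy both bounds up to a constant factor.

The closure theorem (AFP, Theorem 4.7) implies the following. An $L^1$-limit of uniformly bounded piecewise constant functions with bounded jump energy of exponent $q<1$ belongs to $SBV$ and has zero approximate gradient. Hence $D\phi$ consists of its jump part only.

*Step 3: the cost of jumps.* Let $x$ be a jump point of $\phi$ in $\Omega$ or in the relative interior of a facet. In the second case the jump normal is normal to the facet, because $\phi=0$ outside $\Omega$. Center the coordinates at $x$, with $t$ in the normal direction.

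Apply (4.8) with $B'$ of radius $(1-\delta)r$, and average over $t_+\in(0,\delta r)$ and $t_-\in(-\delta r,0)$. These cylinders lie in $B_r(x)$. Let $r\to0$ and then $\delta\to0$. We find that the lower $(d-1)$-dimensional density of $\lambda$ at $x$ is at least $\omega(x)|\phi^+(x)-\phi^-(x)|^q$.

A finite measure whose density is at least $\theta$ on a Borel set dominates $\theta\mathcal H^{d-1}$ on that set (AFP, Theorem 2.56). Let $v^-\le v^+$ be the approximate lower and upper limits of $v$, and put $J=\{v^-<v^+\}$ and $Y_x=(v^-(x),v^+(x))$. Letting $n\to\infty$, we obtain

$$
\lambda\ \ge\ \omega(x)\,|Y_x|^q\ \mathcal H^{d-1}\llcorner J . \tag{4.9}
$$

The measure on the right has no atoms, so its mass is at most $\ell_0$.

*Step 4: level sets.* The set $\{x:t\in Y_x\}$ is contained in the essential boundary of $\{v>t\}$. By Step 2 and the coarea formula, the $\mathcal H^{d-1}$-measures of these two sets have the same finite integral over $t\in(-n,n)$. Consequently,
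$$
\mathcal P(E_t)=\int_J\omega(x)\,\chi_{Y_x}(t)\,d\mathcal H^{d-1}(x)\qquad\text{for a.e. }t .
$$
Minkowski's integral inequality and (4.9) now yield
$$
\Big(\int_{\mathbb R}\mathcal P(E_t)^m\,dt\Big)^{1/m}\le\int_J\omega\,|Y_x|^q\,d\mathcal H^{d-1}\le\ell_0 .
$$

Suppose that the left-hand side equals one. Then equality holds in Minkowski's inequality. Since $m>1$, almost all functions $\chi_{Y_x}$ are proportional, so $Y_x$ is one fixed bounded interval $(t_0,t_1)$. It follows that $E_t$ is null for large $|t|$, so $v$ is bounded.

By the chain rule, $(v-t_0)(v-t_1)$ has zero derivative on $\mathbb R^d$. Its traces on $J$ vanish, so it is zero. Since $v=0$ outside $\Omega$, we conclude that $v$ is a multiple of an indicator function. The equality $\int\mathcal P(E_t)^m\,dt=1$ fixes its amplitude. Finally, (4.9) must be an equality. ∎

**Lemma 4.6.** *If $(d-1)\varepsilon\le1$, then $\liminf_{K\to0}N(K)\ge M_{\rm set}$.*

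*Proof.* Every set of finite perimeter in $\Omega$ is an $L^1$-limit of polyhedral sets whose relative perimeters converge (Braides, Conti and Garroni, 2017). The traces on $\partial\Omega$ then converge in $L^1$ (AFP, Theorem 3.88), and hence so does $\mathcal P$. It therefore suffices to consider a polyhedral set $E$.

Choose finitely many hyperplanes that cover $\partial E\cup\partial\Omega$, and let $\Gamma$ be the union of their pairwise intersections. Fix $\eta\in(0,1)$. Choose profiles $z_I$ with bounded support such that
$$
\|z_I\|_0=1,\qquad\int_Iz_I\,dt=1,\qquad c_\sigma^{1/2}[z_I]_I\le(1+\eta)/\tau_I .
$$
Let $t$ be the signed distance to the hyperplane of a face of $E$, positive inside $E$. Within distance $O(K)$ of that face, replace $\chi_E$ by
$$
\int_{I\cap(-\infty,\,t/W)}z_I\,ds,\qquad W=(1-\eta)\,\frac{K\omega}{\mathcal P(E)} .
$$
Here $I=\mathbb R_+$ for faces in $\partial\Omega$ and $I=\mathbb R$ for the others. This is unambiguous at distance more than $C_1K$ from $\Gamma$, for a suitable $C_1$. Multiply by a cutoff on the scale $K$ that vanishes within distance $2C_1K$ of $\Gamma$ and equals one beyond distance $3C_1K$.

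The resulting functions $w_K\in U$ converge to $\chi_E$ in $L^1$, and $\|\nabla w_K\|_0\le(1-\eta)K+O(K^2)$. After magnification by $1/K$, they are uniformly bounded in $H^m$ on the intersection of the domain with any ball of fixed radius.

Fix $\Theta>1$. If $\sigma>0$, we split the pairs $(x,y)$ in $[\nabla w_K]_\Omega^2$ into three groups. If $\sigma=0$, we split the points $x$ according to the last two.

- Pairs with $|x-y|>\Theta K$ contribute at most $C(\Theta K)^{-2\sigma}\|\nabla^{k+1}w_K\|_{L^2(\Omega)}^2\le C\Theta^{-2\sigma}K^{-2a_1}$.
- Closer pairs with $\operatorname{dist}(x,\Gamma)\le C_\Theta K$ are covered by $O(K^{2-d})$ balls of radius $2\Theta K$. They contribute $O(K^{2-d}K^{d-2m})=o(K^{-2a_1})$.
- For large $C_\Theta$, each remaining pair sees a constant or a single one-dimensional profile. These pairs contribute at most $c_\sigma[z_I]_I^2W^{-2a_1}$ per unit area of each face.

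Since $\tau_I^{-2}\omega^{-2a_1}=\omega$ and $2a_1+1=2m$, letting $K\to0$ and then $\Theta\to\infty$ gives
$$
\limsup_{K\to0}K^{a_1}[\nabla w_K]_\Omega\le(1+\eta)(1-\eta)^{-a_1}\,\mathcal P(E)^m .
$$
Normalize $\pm w_K$ and let $\eta\to0$. ∎

### 4.3. Spikes

In this subsection $(d-1)\varepsilon\ge1$, so that $a=a_2$. To compare a spike with the constant $S$, we must detach it from the rest of $v_K$ while adding only a small fraction of $K$ to the gradient support. We do this with a cutoff whose width follows the local size of $|v_K|^q$.

**Proposition 4.7.** *Every atom satisfies $|\nu_j|\le S(x_j)\,\ell_j^\gamma$.*

*Proof.* Fix $j$. Write $T=T_{x_j}$, and let $B_R$ denote balls centered at $x_j$. Take $R<\operatorname{diam}(\Omega)/5$ so small that $\Omega\cap B_{5R}=T\cap B_{5R}$, and put
$$
\beta_R=\frac1R\int_{B_{5R}}|\hat v|^q\,dx+\lambda\big(\overline{B_{4R}}\setminus B_R\big).
$$
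By Hölder's inequality the first term is at most $C\|\hat v\|_{L^p(B_{5R})}^q$. Hence $\beta_R\to0$ as $R\to0$. Below, $C$ does not depend on $R$, and $o(\cdot)$ refers to $K\to0$ with $R$ fixed.

The function $y=K^\gamma v_K=K^m\hat v_K$ satisfies

$$
|y|^q=K|\hat v_K|^q,\qquad[\nabla y]_{\Omega\cap O}^2\le CK\lambda_K(O). \tag{4.10}
$$

*Step 1: the width.* Call $B(x,s)$ *active* if $A_K$ or $\{|y|^q>s\}$ fills more than half of it. In that case $s^d\le CK$ or $s^{d+1}\le C\int|y|^q\le CK$. So all active balls have radius at most $s_K=CK^{1/(d+1)}$. For $x\in\mathbb R^d$ define
$$
\delta(x)=\max\Big\{K^2,\ \sup_{B(x',s)\text{ active}}\Big(s-\frac{|x-x'|}8\Big)\Big\}.
$$
This function is $\frac18$-Lipschitz, and $K^2\le\delta\le s_K$.

Suppose that $x\in B_{4R}$ and $\delta(x)>t\ge K^2$. Then $x\in B_{8s}(x')$ for an active ball $B(x',s)$ with $s>t$, and this ball lies in $B_{5R}$ when $K$ is small. Vitali's covering lemma gives
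$$
|B_{4R}\cap\{\delta>t\}|\le CK+C\,|B_{5R}\cap\{|y|^q>t\}| .
$$
Integrating over $t\le s_K$ and using (4.10) and Lemma 4.4, we obtain
$$
\int_{B_{4R}}\delta\,dx\le CKR\,\beta_R+o(K).
$$

*Step 2: the cutoff.* For $\rho\in(2R,3R)$ let $\Delta(x)=\operatorname{dist}(x,\partial B_\rho)$, and set
$$
L=\{\Delta\le8\delta\},\qquad L'=\{\Delta\le24\delta\}.
$$
By Fubini's theorem, the mean of $|L'|$ over $\rho$ is at most $48R^{-1}\int_{B_{4R}}\delta$. We can therefore choose $\rho$, depending on $K$, such that

$$
|L'|\le CK\beta_R+o(K). \tag{4.11}
$$

The function $r=2\delta+\Delta/4$ is positive and $\frac12$-Lipschitz. Hence there is a locally finite smooth partition of unity $(\varphi_i)$ on $\mathbb R^d$ with $\varphi_i\ge0$, $\operatorname{supp}\varphi_i\subseteq B_{r(\xi_i)}(\xi_i)$ and $\sum_i|\nabla^l\varphi_i|\le C_lr^{-l}$ (Hörmander, 1990, Theorem 1.4.10). Let $\zeta$ be the sum of those $\varphi_i$ for which $\xi_i\in B_\rho$.

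If $B_{r(\xi_i)}(\xi_i)$ meets $\partial B_\rho$, then $r(\xi_i)\le\frac83\delta(\xi_i)$. On that ball we then have $\Delta\le\frac{16}3\delta(\xi_i)$ and $\delta\ge\frac23\delta(\xi_i)$, so the ball lies in $L$. Thus $\zeta=\chi_{B_\rho}$ outside $L$, and

$$
K^{-1}\|\nabla(\zeta v_K)\|_0\le K^{-1}|A_K\cap B_{4R}|+C\beta_R+o(1). \tag{4.12}
$$

*Step 3: the seminorm.* Lemma 2.2 gives
$$
[\nabla(\zeta y)]_T\le[\nabla y]_{\Omega\cap B_{4R}}+C\|r^{-m}y\|_{L^2(\Omega\cap L)}+C\sum_{1\le l<m}\|r^{l-m}\nabla^ly\|_{L^2(\Omega\cap B_{4R})}.
$$
For $x\in\Omega\cap B_{4R}$, the ball $B=B(x,r(x))$ is not active, because $r(x)>\delta(x)$. Both $\nabla y$ and $(|y|-r(x)^m)_+$ therefore vanish on at least half of $B$. Moreover, $r$ is comparable to $r(x)$ on $B$. Lemma 2.1 and the Poincaré inequality yield

$$
\|r^{l-m}\nabla^ly\|_{L^2(B)}^2\le C[\nabla y]_B^2\quad(1\le l<m),\qquad\|r^{-m}y\|_{L^2(B)}^2\le C|B|+C[\nabla y]_B^2 . \tag{4.13}
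$$

For small $K$, these balls lie in $B_{4R}\setminus B_R$ whenever $\Delta(x)<R/2$. If $x\in L$, they also lie in $L'$, since then $r(x)\le4\delta(x)$. We sum the first inequality in (4.13) over a Besicovitch cover of $\Omega\cap\{\Delta<R/2\}$, and the second over one of $\Omega\cap L$. By (4.10) and (4.11), both sums are at most $CK\beta_R+o(K)$.

On $\{\Delta\ge R/2\}$ we have $r\ge R/8$, and (4.1) gives $\|\nabla^ly\|_{L^2(\Omega)}^2=o(K)$ for $1\le l<m$. Dividing by $K^{1/2}$, we arrive at

$$
K^a[\nabla(\zeta v_K)]_T\le K^a[\nabla v_K]_{\Omega\cap B_{4R}}+C\beta_R^{1/2}+o(1). \tag{4.14}
$$

*Step 4: conclusion.* The function $\zeta v_K$ belongs to $H_0^1(T)\cap H^m(T)$ and has bounded support. Definition 3.4, together with (4.12), (4.14) and (4.7), gives
$$
\limsup_{R\to0}\,\limsup_{K\to0}\Big|\int\zeta v_K\,dx\Big|\le S(x_j)\,\ell_j^\gamma .
$$
On the other hand, $\chi_{B_R}\le\zeta\le\chi_{B_{4R}}$. Hence $\limsup_K|\int\zeta v_K\,dx-\nu_j|$ is at most a constant times the mass of $|v|\,dx+\kappa$ on $\overline{B_{4R}}\setminus\{x_j\}$. This mass tends to zero with $R$. ∎

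**Lemma 4.8.** *If $(d-1)\varepsilon\ge1$, then $S$ is bounded and $\liminf_{K\to0}N(K)\ge M_{\rm pt}$.*

*Proof.* Let $\psi$ be admissible for $S(x)$. Put $w_K(y)=\psi(x+(y-x)/s)$, where $s^d\|\nabla\psi\|_0=K$. For small $K$ this function belongs to $U$, and $\|\nabla w_K\|_0=K$. Since $\Omega\subseteq T_x$ and $g$ is continuous,
$$
[\nabla w_K]_\Omega\le s^{d/2-m}[\nabla\psi]_{T_x},\qquad\int_\Omega gw_K\,dy=s^d\Big(g(x)\int_{T_x}\psi\,dy+o(1)\Big).
$$
Normalizing $\pm w_K$ gives $\liminf N(K)\ge|g(x)|S(x)$. Taking $g=1$ and using the boundedness of $N$ shows that $S$ is bounded. ∎

## 5. Asymptotics of the Solutions

### 5.1. Main Result

**Theorem 5.1 (Interfaces or spikes).** *Under Assumption 3.1, problem (1.1) has a global solution for every $K\in(0,|\Omega|/2]$, and*
$$
\lim_{K\to0}\frac{V(K)}{K^{2a}}=-\frac{M^2}{2\alpha},\qquad 2a=1+\min\Big\{2\varepsilon,\ \frac{2(1+\varepsilon)}d\Big\}.
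$$
*Every sequence of global solutions $u_K$ with $K\to0$ has a subsequence for which one of the following holds.*

**(I) One interface.** *There is a set $E\subseteq\Omega$ with $|\int_Eg\,dx|=M\,\mathcal P(E)^{1+\varepsilon}>0$ such that*
$$
K^{-2a}u_K\to\frac{\int_Eg\,dx}{\alpha\,\mathcal P(E)^{2+2\varepsilon}}\ \chi_E\qquad\text{in }L^1(\Omega).
$$
*Moreover, $|\{\nabla u_K\ne0\}\setminus O|=o(K)$ for every open $O\supseteq\partial^*E$.*

**(S) One spike.** *There is a point $x\in\overline\Omega$ with $|g(x)|S(x)=M$ such that*
$$
K^{-2a}u_K\,dy\ \overset*\rightharpoonup\ \frac{g(x)S(x)^2}\alpha\ \delta_x .
$$
*Moreover, $K^{-2a}u_K\to0$ in $L^1(\Omega\setminus O)$ and $|\{\nabla u_K\ne0\}\setminus O|=o(K)$ for every open $O\ni x$.*

*If $(d-1)\varepsilon<1$, only (I) occurs. If $(d-1)\varepsilon>1$, only (S) occurs.*

*Proof.* By (4.1), the seminorm $[\nabla u]_\Omega$ controls the norm of $U$ on the feasible set. This set is weakly sequentially closed, by the compact embedding into $H^1(\Omega)$ and Fatou's lemma. Existence follows by the direct method.

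Consider any normalized sequence, and pass to the subsequence of Lemma 4.4. If $(d-1)\varepsilon\le1$, the layer cake formula and Proposition 4.5 give
$$
\int_\Omega gv\,dx=\int_{\mathbb R}\operatorname{sign}(t)\int_{E_t}g\,dx\,dt\le M_{\rm set}\int_{\mathbb R}\mathcal P(E_t)^m\,dt\le M\ell_0^\gamma .
$$
Otherwise $v=0$. If $(d-1)\varepsilon\ge1$, Proposition 4.7 gives $g(x_j)\nu_j\le|g(x_j)|S(x_j)\ell_j^\gamma\le M\ell_j^\gamma$. Otherwise $\nu_j=0$. In all cases,

$$
\lim_{K\to0}\int_\Omega gv_K\,dx=\int_\Omega gv\,dx+\sum_{j\ge1}g(x_j)\nu_j\le M\sum_{j\ge0}\ell_j^\gamma\le M. \tag{5.1}
$$

Together with Lemmas 4.6 and 4.8, this proves $N(K)\to M<\infty$.

The feasible set is invariant under scalar multiplication. By (4.1), its elements satisfy $0\le b(u,u)\le CK^{2\varepsilon/d}[\nabla u]_\Omega^2$. For feasible $w$ with $K^a[\nabla w]_\Omega=1$ we therefore have
$$
f(tw)=\frac{\alpha+o(1)}2\,K^{-2a}t^2-t\int_\Omega gw\,dx,
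$$
uniformly in $w$. Minimizing over $t$ and $w$ gives the limit of $V(K)/K^{2a}$. It also shows that
$$
K^{-2a}u_K=\big(M/\alpha+o(1)\big)\,v_K,\qquad v_K\text{ normalized},\qquad\int_\Omega gv_K\,dx\to M .
$$

For this sequence, equality holds throughout (5.1). Since $\gamma>1$, one of the masses $\ell_j$, $j\ge0$, equals one and the others vanish.

Suppose that $\ell_0=1$. Then $\kappa=0$, so $v_K\to v$ in $L^1$ and $\int gv\,dx=M$. In particular $v\ne0$, which requires $(d-1)\varepsilon\le1$. We must have $\int\mathcal P(E_t)^m\,dt=1$, and the equality case of Proposition 4.5 gives (I).

Suppose instead that $\lambda=\delta_{x_1}$. Then $v=0$, by Proposition 4.5 or Lemma 4.4, and $g(x_1)\nu_1=M$. In particular $\nu_1\ne0$, which requires $(d-1)\varepsilon\ge1$. Proposition 4.7 forces $\nu_1=\operatorname{sign}(g(x_1))S(x_1)$. Since $\kappa$ is concentrated at $x_1$, this gives (S). ∎

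The theorem concerns global solutions with $\alpha>0$ fixed. It makes no claim about the number of plateaus at a fixed $K$, or about the choice $\alpha=0$ used in most computations of Dittrich et al. (2025).

Its scaling also shows that a small explicit bound cannot be replaced by a penalty of Potts type.

**Corollary 5.2.** *There is $K_0>0$ such that, for every $\Lambda>0$, each nonzero global minimizer $u$ of $f+\Lambda\|\nabla\,\cdot\,\|_0$ over $U$ satisfies $\|\nabla u\|_0\ge K_0$.*

*Proof.* Let $K_1=|\Omega|/2$ and suppose that $K=\|\nabla u\|_0\in(0,K_1]$. Minimality gives
$$
V(K)+\Lambda K\le\min\{0,\ V(K_1)+\Lambda K_1\}.
$$
Since $V(K)\ge-CK^{2a}$, the first bound gives $\Lambda\le CK^{2a-1}$. The second then gives $0<-V(K_1)\le CK^{2a-1}$. As $2a>1$, this bounds $K$ from below. ∎

### 5.2. Examples

**Example 5.3 (Fractional order).** Let $0<\varepsilon<1$. Symmetric decreasing rearrangement does not increase $[z]_{\mathbb R}$ (Almgren and Lieb, 1989), so an interval is an optimal support in the definition of $\tau_{\mathbb R}$. The identity $(-\Delta)^\varepsilon(1-t^2)_+^\varepsilon=\Gamma(1+2\varepsilon)$ on $(-1,1)$ (Getoor, 1961) identifies the optimal profile and gives
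$$
c_\sigma\tau_{\mathbb R}^2=\frac{\sin(\pi\varepsilon)\,\Gamma(1+\varepsilon)^2}{2\pi\,\Gamma(2+2\varepsilon)} .
$$
Dittrich et al. (2025) take $d=2$ and $\varepsilon=1/4$. For both problems of Example 3.2, $V(K)$ then has order $-K^{3/2}$, and the limiting set maximizes $|\int_Eg|/\mathcal P(E)^{5/4}$. For $d=3$, every $\varepsilon>1/2$ produces a spike.

**Example 5.4 (Both outcomes occur at the threshold).** Let $\Omega=(0,1)^2$ and $\varepsilon=1$. The optimal profiles are parabolas, with $\tau_{\mathbb R}=12^{-1/2}$ and $\tau_{\mathbb R_+}=3^{-1/2}$. We claim that
$$
S(x)=\frac1{8\sqrt3\,\pi}\qquad\text{for }x\in\Omega .
$$
The proof follows the level set method of Talenti (1976). For the corresponding inequality with the area of a clamped plate in place of $\|\nabla\psi\|_0$, see Ashbaugh, Bucur, Laugesen and Leylekian (2025).

Let $\psi\in H^2(\mathbb R^2)$ have bounded support, and put $A=\{\nabla\psi\ne0\}$ and $\Sigma_t=\partial^*\{\psi>t\}$. By the coarea formula, $\Theta(t)=|A\cap\{\psi<t\}|$ is absolutely continuous with $\Theta'(t)=\int_{\Sigma_t}|\nabla\psi|^{-1}d\mathcal H^1$. The isoperimetric and Cauchy–Schwarz inequalities give
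$$
4\pi\int|\psi|\,dx\le\int_{\mathbb R}\mathcal H^1(\Sigma_t)^2\,dt\le\int\Theta'(\psi)|\nabla\psi|^2\,dx=-\int_A\Big(\Theta(\psi)-\frac{|A|}2\Big)\Delta\psi\,dx\le\frac{|A|^{3/2}}{\sqrt{12}}\,\|\nabla^2\psi\|_{L^2}.
$$
The integration by parts is justified by truncating $\Theta'$. The last step uses that $\Theta(\psi)$, restricted to $A$, is uniformly distributed on $(0,|A|)$. Equality holds for $\psi=(1-|x|^2)_+^2$, which proves the claim.

Now let $g\ge0$ vanish on $\partial\Omega$, so that $M_{\rm pt}=\|g\|_\infty/(8\sqrt3\,\pi)$. Since $\mathcal P(\Omega)^2=16\sqrt3$, we have $M_{\rm set}>M_{\rm pt}$ whenever $\int_\Omega g>\frac2\pi\|g\|_\infty$. Then only (I) occurs.

Suppose instead that $g$ is supported in a central disc of sufficiently small radius $\delta$ and has a unique maximum point. A set $E$ as in (I) would satisfy $M_{\rm pt}\mathcal P(E)^2\le\int_Eg$. It would thus have perimeter $O(\delta)$ and area $O(\delta^2)$. Hence there is a concentric disc $B$ with radius in $(\frac14,\frac12)$ on whose boundary $E$ has zero trace. The isoperimetric inequality for $E\cap B$ gives
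$$
\int_Eg\,dx<\|g\|_\infty\,|E\cap B|\le M_{\rm pt}\,\mathcal P(E)^2,
$$
a contradiction. In this case only (S) occurs.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $[\,\cdot\,]_D$ | $H^\varepsilon$-seminorm on $D$ (Section 2) |
| $m,q,p,a_1,a_2,a,\gamma$ | exponents (Section 2) |
| $V(K)$ | optimal value of (1.1) |
| $\tau_I,\ \omega,\ \mathcal P,\ M_{\rm set}$ | quantities of the interface problem (Section 3) |
| $T_x,\ S(x),\ M_{\rm pt}$ | quantities of the spike problem (Definition 3.4) |
| $N(K)$ | supremum of the load term over normalized functions (Definition 4.3) |
| $\lambda_K,\ \lambda$ | combined distribution of gradient support and seminorm, and its limit |
| $\ell_0,\ \ell_j$ | nonatomic mass and atomic masses of $\lambda$ |
| $\nu_j$ | signed mass of the spike at $x_j$ (Lemma 4.4) |
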